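# The Limits of Per-coordinate Adaptation to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in a stochastic gradient can differ greatly between coordinates or layers. One reason to give each its own step size is the hope that the quiet ones will converge at their own, faster, rate. Zhuang's dissertation proves a guarantee of this kind for per-coordinate SGDOL, but its bound for one coordinate contains terms contributed by all the others. We study how far this cross-talk can be reduced by any algorithm that is not told the noise levels, in two settings:

1. For smooth non-convex functions, we prove the guarantee under finite variance alone, with variances in place of gradient bounds. We then show that, for blocks of coordinates, both remaining cross-talk terms are unavoidable up to a logarithm.
2. For strongly convex functions on $m$ blocks, we find a sharp threshold at condition number $(\sqrt m+1)/(\sqrt m-1)$. Below it, one algorithm gives every block nearly the rate of its own noise, and a linear rate to noiseless blocks. Above it, no algorithm can guarantee a noiseless block an error smaller than order $\sigma^2/T$, where $\sigma^2$ is the variance of the *other* blocks.

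The reason for the threshold is that, above it, adapting to the noise requires computing a Brouwer fixed point.

## 1 Introduction

Consider minimizing an $L$-smooth function $F$ with initial gap $\Delta$ from $T$ stochastic gradients of variance $\sigma^2$. Tuned Stochastic Gradient Descent (SGD) attains $\mathbb E\|\nabla F\|^2=O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ (Ghadimi and Lan, 2013), and this is optimal (Carmon et al., 2020; Arjevani et al., 2023). Several step size rules move between the two regimes without knowing $\sigma$ (Li and Orabona, 2019; Ward et al., 2019; Faw et al., 2022).

Chapter 2 of Zhuang (2022) goes further in two directions. The first, from Zhuang et al. (2019), is SGD with Online Learning (SGDOL) with one step size per coordinate. Suppose coordinate $j$ of the stochastic gradient has variance $\sigma_j^2$ and is bounded by $G_j$. Theorem 2.8 of the dissertation gives, for a parameter $\alpha>0$,
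$$
\mathbb E(\partial_iF(\hat x))^2=O\Big(\frac QT+\sigma_i\sqrt{\frac QT}\Big),\qquad Q=L\Delta+d\alpha+\sum_{j=1}^dG_j^2\ln\Big(1+\frac{G_j^2T}{\alpha}\Big).\tag{1}
$$
The second, from Li et al. (2021), concerns the Polyak–Łojasiewicz (PL) condition. There, a single exponential schedule converges linearly without noise and at rate $\tilde O(\sigma^2/T)$ with it.

These results raise two questions. Can the other coordinates be removed from $Q$? And can the two guarantees be combined, so that a noiseless coordinate converges linearly while the others are noisy? We answer both for blocks of coordinates, and the second also for single coordinates. Our lower bounds hold for all randomized algorithms and all output rules.

To our knowledge, no lower bound on the cross-talk in (1) was known. Other work on coordinate-wise variances bounds a norm of the whole gradient by an aggregate of the $\sigma_j$ (Bernstein et al., 2018; Crawshaw et al., 2022; Tao et al., 2026). The closest lower bounds are those of Carmon and Hinder (2024), Khaled and Jin (2024), and Attia and Koren (2024). They study the price of unknown problem parameters with a single noise level and a single error measure.

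**Structure of the paper.** Section 2 sets up the model and explains the difficulty. Section 3 treats non-convex functions. Section 4 contains the main result, the threshold under strong convexity.

**Notations.** A vector is split into blocks as $x=(x^1,\dots,x^m)$, and $\nabla_iF$ is block $i$ of the gradient. Coordinates are the case $m=d$. For a set $S$ of blocks, $\nabla_SF=(\nabla_iF)_{i\in S}$ and $\sigma_S^2=\sum_{i\in S}\sigma_i^2$. We write $\sigma^2=\sum_i\sigma_i^2$. Unmarked norms are Euclidean or operator norms. The *gap* of $F$ is $F(0)-\inf F$.

## 2 Why Per-block Adaptation to Noise is Difficult

**Assumption 2.1.** Queried at $x$, the oracle uses fresh randomness to return a vector $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g^i-\nabla_iF(x)\|^2\le\sigma_i^2$ for every block $i$.

A $T$-query algorithm is any randomized procedure that makes $T$ adaptive queries and outputs a point $\hat x$.

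A noisy block can look noiseless for an entire run. The following rare-event device is standard, and versions of it drive the three adaptivity lower bounds cited above.

**Lemma 2.1.** *Let $V$ be a vector field and let $Z$ be Bernoulli with mean $1/(2T)$. The oracle*
$$g=V(x)+2TZ\,(\nabla F(x)-V(x))$$
*is unbiased. Its noise in coordinate $l$ has variance at most $2T(\partial_lF-V_l)^2$ and magnitude at most $2T|\partial_lF-V_l|$. With probability at least $1/2$, independently of the algorithm's randomness, all $T$ draws of $Z$ vanish.*

*Proof.* The noise equals $(2TZ-1)(\nabla F-V)$, and $(1-\frac1{2T})^T\ge\frac12$. ∎

Now take functions $F_1,\dots,F_m$ with uniformly close gradients, and put
$$V=(\nabla_1F_1,\dots,\nabla_mF_m).\tag{2}$$
If the objective is $F_i$, the oracle of Lemma 2.1 is exact on block $i$. An algorithm that sees only $V$ cannot tell which $i$ is the true one, so it must make every block of $V$ small. In other words, it must find an approximate equilibrium of the game in which player $i$ controls $x^i$ and minimizes $F_i$.

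Under the PL condition there may be no equilibrium. On $\mathbb R^2$, take $F_1=\frac12(x^1+x^2-\epsilon)^2$ and $F_2=\frac12(x^1+x^2+\epsilon)^2$. Then $\|V\|^2\ge2\epsilon^2$ everywhere, and the variance is at most $\sigma^2=8\epsilon^2T$. So, for one of the two objectives, the noiseless coordinate has $\mathbb E(\partial_iF_i(\hat x))^2\ge\sigma^2/(16T)$.

Under strong convexity this argument fails. A continuous field within bounded distance of a strongly convex gradient has a zero, by Brouwer's theorem. The question becomes whether that zero can be found.

## 3 Per-block Adaptation in the Smooth Non-convex Setting

For a fixed number of blocks, an algorithm that knows $\Delta$ and the $\sigma_j$ suffers no cross-talk. Indeed, SGD with step sizes $\eta_j=\min\{1/L,\sqrt{\Delta/(LT)}/\sigma_j\}$ satisfies $\sum_j\eta_j\sum_t\mathbb E\|\nabla_jF(x_t)\|^2\le(m+2)\Delta$. This gives block $i$ the rate $L\Delta/T+\sigma_i\sqrt{L\Delta/T}$. We now see how close an adaptive algorithm can come.

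### 3.1 SGDOL without Bounded Gradients

We keep the surrogate losses of SGDOL, drop its regularizer, and let the step size use the current pair of gradients.

> **Algorithm 1.** Input: $L$, a batch size $B$, and a number of rounds $N$. Set $x_1=0$.
>
> For $t=1,\dots,N$, draw two independent averages $g_t,\tilde g_t$ of $B$ stochastic gradients at $x_t$. In each block, with $0/0=0$, set
> $$\eta_t^i=\operatorname{Proj}_{[0,1]}\frac{\sum_{k\le t}\langle g_k^i,\tilde g_k^i\rangle}{\sum_{k\le t}\|g_k^i\|^2},\qquad x_{t+1}^i=x_t^i-\frac{\eta_t^i}{L}g_t^i .$$
> Output a uniformly random point among $x_1,\dots,x_N$.

**Theorem 3.1.** *Let $F$ be $L$-smooth with gap at most $\Delta$. Under Assumption 2.1, Algorithm 1 makes $T=2BN$ queries and guarantees, for every set $S$ of blocks,*
$$
\mathbb E\|\nabla_SF(\hat x)\|^2\le\frac{2BQ}{T}+\sigma_S\sqrt{\frac{2Q}{T}},\qquad Q=4L\Delta+(24+16\ln N)\frac{\sigma^2}{B}.
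$$

*Proof of Theorem 3.1.* Averaging divides the variances by $B$, so we may take $B=1$. Since the step sizes are bounded, all second moments below are finite. Fix a block $i$ and omit its superscript. Let $a_t=\nabla_iF(x_t)$, $W_t=\sum_{k\le t}\|g_k\|^2$, and
$$
A_i=\mathbb E\sum_t\|a_t\|^2,\qquad\Psi_i=\frac{A_i^2}{A_i+\sigma_i^2N},\qquad\Gamma_i=\mathbb E\sum_t\Big(\eta_t\langle a_t,g_t\rangle-\frac{\eta_t^2}{2}\|g_t\|^2\Big).
$$
Smoothness gives $\sum_i\Gamma_i\le L\Delta$.

Put $\phi_t(\eta)=\eta\langle g_t,\tilde g_t\rangle-\eta^2\|g_t\|^2/2$. The number $\eta_t$ maximizes $\sum_{k\le t}\phi_k$ on $[0,1]$. By induction, $\sum_t\phi_t(\eta_t)\ge\sum_t\phi_t(\eta)$ for every $\eta\in[0,1]$; this is the be-the-leader inequality (Kalai and Vempala, 2005). Choose $\eta=A_i/(A_i+\sigma_i^2N)$ and write $\zeta_t=\langle\tilde g_t-a_t,g_t\rangle$. Then
$$\Gamma_i\ge\frac{\Psi_i}{2}-\mathbb E\sum_t\eta_t\zeta_t .$$

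The last sum vanishes if $\sigma_i=0$, so assume $\sigma_i>0$. Let $\eta_t^0$ be the value that $\eta_t$ would take if $\tilde g_t$ were replaced by $a_t$. Then $\mathbb E\eta_t^0\zeta_t=0$ and $|\eta_t-\eta_t^0|\le\min\{1,|\zeta_t|/W_t\}$. Conditioning on the past and on $g_t$ gives
$$\mathbb E\eta_t\zeta_t\le\mathbb E\min\{\sigma_i\|g_t\|,\ \sigma_i^2\|g_t\|^2/W_t\}.$$

Let $w=\sigma_i^2/N$. By Cauchy–Schwarz, the rounds with $W_t\le w$ contribute at most $\sigma_i\sqrt{Nw}=\sigma_i^2$ to the sum of these minima. The other rounds contribute at most
$$2\sigma_i^2\sum_t\frac{\|g_t\|^2}{w+W_t}\le2\sigma_i^2\ln(1+W_N/w).$$
With $u=A_i/(\sigma_i^2N)$, Jensen's inequality yields
$$
\mathbb E\sum_t\eta_t\zeta_t\le\sigma_i^2\big(1+2\ln(2N^2)+2\ln(1+u)\big)\le\sigma_i^2(6+4\ln N)+\frac{\Psi_i}{4},
$$
where we used $2\ln(1+u)\le3+(u-1)/4$ and $\Psi_i\ge\sigma_i^2(u-1)$.

Summing over the blocks gives $\sum_i\Psi_i\le Q$. By Cauchy–Schwarz, $A_S=\sum_{i\in S}A_i$ satisfies $A_S^2/(A_S+\sigma_S^2N)\le Q$. Hence $A_S\le Q+\sigma_S\sqrt{QN}$, and it remains to divide by $N$. ∎

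### 3.2 The Cross-talk Cannot be Removed

Up to logarithms, Theorem 3.1 leaves two cross-talk terms in the error of block $i$:
$$\frac{\sigma^2}{T}\qquad\text{and}\qquad\frac{\sigma_i\sigma}{\sqrt{BT}} .$$
The first is unavoidable by the example of Section 2. The second is of leading order in $T$. Algorithm 1 reduces it only by paying $BL\Delta/T$ on noiseless blocks, and the next theorem shows that every algorithm faces this trade-off.

**Theorem 3.2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $S=\{2,\dots,m\}$, and suppose that $0<\sigma_S^2\le L\Delta_0T/7$ and $L\Delta_0/T\le\sigma_1^2\le L\Delta_0T$. If block 1 has large enough dimension, no $T$-query algorithm satisfies both of the following:*

*(i) $\mathbb E\|\nabla_SF(\hat x)\|^2\le c\,\sigma_S^2/T$ on all $L$-smooth problems with gap at most $\Delta_0$ and noise levels $(\sigma_1,0,\dots,0)$.*

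*(ii) $\mathbb E\|\nabla_1F(\hat x)\|^2\le c\,\sigma_1\sqrt{L\Delta_0/T}$ on all $L$-smooth problems with gap $0$ and noise levels $(\sigma_1,\dots,\sigma_m)$.*

**Optimality of the bounds.** Suppose that an algorithm guarantees $(BL\Delta+D\sigma^2)/T$ on noiseless sets of blocks, for every gap $\Delta$, with $D\ge1$ and $B\le cT/14$. Take $\Delta_0=c\sigma_S^2/(2BL)$. Whenever $\sigma_S^2/(BT)\le\sigma_1^2\le c\sigma_S^2/(2D)$, the theorem applies and (i) holds. So block 1 has error $\Omega(\sigma_1\sigma/\sqrt{BT})$ on a problem whose starting point is already a global minimizer. This matches Theorem 3.1 within $O(\sqrt{\ln T})$.

The proof is a reduction from the following result.

**Lemma 3.3** (Arjevani et al., 2023, Theorem 3). *There are absolute constants $c_1,c_2>0$ such that, for all $\ell,h,s>0$ and $0<\epsilon\le c_1\sqrt{\ell h}$, the following holds in large enough dimension. Consider a randomized algorithm making fewer than $c_2\ell hs^2/\epsilon^4$ queries, its output $\hat u$ counted as one. There are an $\ell$-smooth $H$ with gap at most $h$ and an unbiased gradient oracle of variance at most $s^2$ for which $\mathbb E\|\nabla H(\hat u)\|>\epsilon$. This holds even if the oracle also returns exact values of $H$.*

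We let one direction switch the hard function on. Fazla et al. (2026) use a similar switch to study variance that grows with distance.

*Proof of Theorem 3.2.* Let $\ell=L/7$, $h=\Delta_0/7$ and $\lambda=\sigma_S/\sqrt{8T}$, so that $\lambda^2\le\ell h$. Pick a unit vector $w$ supported on $S$ with $\|w^j\|=\sigma_j/\sigma_S$, and write $y=\lambda\langle w,x\rangle$. Define $\omega$ by $\omega(0)=0$ and $\omega'(t)=\operatorname{Proj}_{[0,1]}(t/h)$.

Given an $\ell$-smooth $H$ with gap at most $h$, shift it so that $H(0)=h$ and hence $H\ge0$. Set
$$
G(x)=H(x^1)-h+\omega(y),\qquad F=\omega(G),\qquad\tilde F=F-2y+2\omega(y-3h).
$$

*Smoothness and gaps.* The function $G$ is $\ell$-smooth and at least $-h$. Thus $\|\nabla G\|^2\le2\ell(G+h)\le4\ell h$ wherever $G\le h$. Since $\omega'$ is $1/h$-Lipschitz and constant on $[h,\infty)$, the function $F$ is $5\ell$-smooth and $\tilde F$ is $7\ell$-smooth. We have $F\ge0=F(0)$, so $F$ has gap $0$. From $\omega(t)\ge t-h/2$ we get $\tilde F\ge-7h$, so $\tilde F$ has gap at most $\Delta_0$. Differentiating gives
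$$
y\le3h\ \Longrightarrow\ \|\nabla_S\tilde F\|\ge\lambda,\qquad\quad y>3h\ \Longrightarrow\ \nabla_1F=\nabla H(x^1).\tag{3}
$$

*Oracles.* In both problems, answer on block 1 with $\omega'(G)$ times a stochastic gradient of $H$ of variance at most $\sigma_1^2$. On $S$, answer exactly for $\tilde F$, and use Lemma 2.1 with $V=\nabla_S\tilde F$ for $F$. The variance of block $j\in S$ is then at most $2T(2\lambda\|w^j\|)^2=\sigma_j^2$.

*Reduction.* Let $\mathcal A$ satisfy (i), and put $R=\sigma_1\sqrt{\ell h/T}\le7\ell h$. We build an algorithm for $H$. It reads $H(0)$ and simulates $\mathcal A$ on $\tilde F$. On the event $E=\{y(\hat x)>3h\}$ it outputs $\hat x^1$. Otherwise it runs $T$ fresh steps of SGD from the origin, with step size $\sqrt{h/(\ell\sigma_1^2T)}\le1/\ell$, and outputs a random iterate. The usual SGD bound gives this iterate $\mathbb E\|\nabla H\|^2\le3R$.

This algorithm uses at most $2T+2$ queries. Lemma 3.3, with $\epsilon^2=c_3R$ for a small absolute constant $c_3$, provides an $H$ with
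$$c_3R\le\mathbb E\big[\|\nabla H(\hat x^1)\|^2\,\mathbf 1_E\big]+3R\,\mathbb P(E^c).$$
By (i) and (3), $\mathbb P(E^c)\le8c$. With $c=c_3/48$, the expectation is therefore at least $c_3R/2$.

Finally, run $\mathcal A$ on $F$. With probability at least $1/2$, independently of all other randomness, the run is the same as on $\tilde F$. By (3),
$$\mathbb E\|\nabla_1F(\hat x)\|^2\ge\frac{c_3R}{4}=\frac{c_3}{28}\,\sigma_1\sqrt{L\Delta_0/T},$$
so (ii) fails. ∎

## 4 Per-block Adaptation under Strong Convexity

### 4.1 A Threshold on the Condition Number

From now on $F$ is $L$-smooth and $\mu$-strongly convex, and $m\ge2$. Write
$$
\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad\theta=q\sqrt m,\qquad\kappa_m=\frac{\sqrt m+1}{\sqrt m-1}.
$$
Thus $\theta<1$ exactly when $\kappa<\kappa_m$. For two blocks, $\kappa_2=3+2\sqrt2$.

Below the threshold we use an exponential schedule, in the spirit of Goffin (1977) and Li et al. (2021), but apply it to a clipping radius.

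> **Algorithm 2.** Input: $L$, $\mu$, $T\ge2$, and $\rho\ge\max_i\|\nabla_iF(0)\|$. Set $x_1=0$ and $K=\lfloor T/2\rfloor$.
>
> For $k=1,\dots,K$, average $\lceil T/(4k^2)\rceil$ stochastic gradients at $x_k$ to get $g_k$. Let $u_k^i$ be the projection of $g_k^i$ onto the ball of radius $\rho_k=\rho\theta^{k-1}$ around $0$. Set $x_{k+1}=x_k-\frac{2}{L+\mu}u_k$.
>
> Output $x_{K+1}$.

**Theorem 4.1 (Below the threshold).** *Let $\kappa<\kappa_m$. Under Assumption 2.1, Algorithm 2 makes at most $T$ queries and guarantees, for every block $i$,*
$$
\mathbb E\|\nabla_iF(\hat x)\|^2\le8\min_{0\le k\le K}\Big(\frac{k^3\sigma_i^2}{T}+\frac{\rho^2\theta^{2k}}{(1-\theta)^2}\Big).
$$

**Theorem 4.2 (Above the threshold).** *Let $\kappa>\kappa_m$. There are an absolute constant $C$ and a constant $c=c(\kappa,m)>0$ with the following property. Let every block have dimension $n\ge C\ln(mT)$, and let $\nu>0$. For every $T$-query algorithm, there are an $L$-smooth and $\mu$-strongly convex $F$, an unbiased oracle, and a block $i$ such that:*

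*(a) block $i$ is noiseless;*

*(b) the noise in every coordinate has variance at most $\nu^2$ and magnitude at most $2\nu\sqrt T$;*

*(c) $\|\nabla F(0)\|_\infty^2\le\nu^2/T$;*

*(d) $\mathbb E\|\nabla_iF(\hat x)\|^2\ge c\,n\nu^2/T$.*

Since $\kappa_m\to1$, the threshold disappears for single coordinates in high dimension.

**Corollary 4.3.** *For every $\kappa>1$ there are $c_\kappa,C_\kappa>0$ such that the following holds when $d\ge C_\kappa\ln(2T)$. For every $T$-query algorithm there is a problem with condition number at most $\kappa$, satisfying (b) and (c), on which a noiseless coordinate $l$ has $\mathbb E(\partial_lF(\hat x))^2\ge c_\kappa\nu^2/T$.*

*Proof.* Choose $m$ with $\kappa_m<\kappa$, form $m$ blocks, and give any remaining coordinates a known noiseless quadratic. Apply Theorem 4.2 and average (d) over the coordinates of block $i$. ∎

**Adaptivity to noise.** The bound of Theorem 4.1 does not involve the noise of the other blocks at all. Taking $k=K$ gives a noiseless block a linear rate. Taking $k$ logarithmic gives a noisy block the rate $\tilde O(\sigma_i^2/T)$ in the same run. So, below the threshold, the two guarantees of the dissertation can be combined.

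**The price of adaptivity.** The algorithm in Theorem 4.2 may know $L$, $\mu$, $\nu$, the bound (c), and that some block is noiseless. If it also knew which one, gradient descent on that block would reach error $q^{2T}n\nu^2/T$. Without this knowledge it cannot improve, beyond a constant factor, on the bound $n\nu^2/T$ that holds at the starting point.

**Bounded noise.** Taking $\nu=G/(2\sqrt T)$ shows that noise bounded by $G$ still forces error $\Omega(G^2/T^2)$ on a noiseless coordinate. A linear rate remains impossible.

### 4.2 Analysis below the Threshold

*Proof of Theorem 4.1.* The number of queries is at most $K+\pi^2T/24\le T$. Fix $i$. Put $r_k=\nabla_iF(x_k)$ and $e_k=\max\{\|r_k\|-\rho_k,0\}$, so that $e_1=0$.

The map $x\mapsto x-\frac2{L+\mu}\nabla F(x)$ is $q$-Lipschitz (Nesterov, 2004, Section 2.1). Therefore
$$\|\nabla F(x_{k+1})-\nabla F(x_k)+u_k\|\le q\|u_k\|\le q\sqrt m\,\rho_k=\rho_{k+1},$$
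and so $e_{k+1}\le\|r_k-u_k^i\|$.

Write $u=u_k^i$ and $\xi=g_k^i-r_k$. Let $p$ be the projection of $r_k$ onto the same ball, so that $\|r_k-p\|=e_k$. Since $u$ is the projection of $r_k+\xi$, we have $\langle r_k+\xi-u,p-u\rangle\le0$. Hence
$$
\|r_k-u\|^2-e_k^2=2\langle r_k-u,p-u\rangle-\|p-u\|^2\le-2\langle\xi,p-u\rangle-\|p-u\|^2\le\|\xi\|^2 .
$$
Summing over the steps gives $\mathbb Ee_{k+1}^2\le\sum_{j\le k}4j^2\sigma_i^2/T\le4k^3\sigma_i^2/T$.

The triangle inequality also gives $e_{k+1}\le e_k+\|p-u\|\le e_k+2\rho_k$. Using this for all steps after the $k$-th,
$$\|r_{K+1}\|\le e_{K+1}+\rho_{K+1}\le e_{k+1}+\frac{2\rho\theta^k}{1-\theta}.$$
Squaring and taking expectations completes the proof. ∎

### 4.3 Analysis above the Threshold

We need two lemmas. The first provides a map whose approximate fixed points are hard to find. The second encodes that map in a game of the form (2).

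The first lemma uses the tube construction of Hirsch et al. (1989), which Rubinstein (2016) carried over to the Euclidean norm. The path is hidden by the usual random-direction argument (e.g., Carmon et al., 2020). We give a full proof because we also need bounds on second derivatives and on individual coordinates.

**Lemma 4.4.** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. For $M\ge2$ and $n\ge C_0\ln M$, there is a finitely supported distribution over smooth maps $f:\mathbb R^n\to\mathbb R^n$ that satisfy, for all $z$ and $l$,*
$$
\|f(z)\|_\infty\le C_0,\quad\|Df(z)\|\le C_0,\quad\|D^2f(z)\|\le\frac{C_0}{\sqrt n},\quad\|\partial_lf(z)\|\le\frac{C_0(1+|z_l|)}{\sqrt n}.\tag{4}
$$
*Any algorithm that evaluates $f$ at $M$ points outputs $\hat z$ with $\|\hat z-f(\hat z)\|\ge c_0\sqrt n$ with probability at least $1/2$.*

*Proof of Lemma 4.4.* We build a map $\varphi$ at unit scale and set $f(z)=\sqrt n\,\varphi(z/\sqrt n)$. All implicit constants are absolute.

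*The path.* Let $N=3M+2$, and draw $v_1,\dots,v_{N+3}$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $\mathcal E$ be the event that $|\langle v_j,v_k\rangle|\le1/10$ for all $j\ne k$. The distribution of $f$ is taken conditionally on $\mathcal E$. On $\mathcal E$, Gershgorin's theorem gives
$$\Big\|\sum_ka_kv_k\Big\|^2\ge\frac12\sum_ka_k^2\quad\text{if at most six of the }a_k\text{ are nonzero.}\tag{5}$$

Consider the polygonal path that equals $sv_1$ for $s\le1$ and passes linearly through $v_k$ at time $k$. Convolve it with a fixed smooth even probability density supported in $[-\frac14,\frac14]$. On $I=(-3,N+2)$ this gives a curve $\gamma(s)=\sum_kc_k(s)v_k$ with the following properties:

- We have $\gamma(s)=sv_1$ for $s\le3/4$.
- For $s\ge1/2$, only the at most three indices with $|k-s|<5/4$ occur in $\gamma$ and its derivatives. Moreover $c_k(s)\ge0$ and $\|\gamma(s)\|\le1$ there.
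- We have $\sum_kkc_k(s)=s$. The sum $\sum_kc_k(s)$ is nondecreasing and equals $1$ for $s\ge5/4$.
- The curve and its derivatives of each fixed order have entries of size $O(n^{-1/2})$.

Let $s<s'$ and $a_k=c_k(s')-c_k(s)$. Put $k_0=s$ if $s\ge5/4$, and $k_0=0$ otherwise. Then $\sum_k(k-k_0)a_k=s'-s$, and $|k-k_0|\le s'-s+3$ whenever $a_k\neq0$. Cauchy–Schwarz and (5) give
$$\|\gamma(s')-\gamma(s)\|\ge\frac{s'-s}{4(s'-s+3)},\qquad\text{and hence}\qquad\|\gamma'\|\ge\frac1{12}.\tag{6}$$

For $s\ge1/2$ and $a,b\ge0$, the coefficients of $a\gamma+b\gamma'$ sum to at least $a/2$. Its norm is thus at least $a/5$ by (5), and at least $b/12-a$ by (6). Consequently,
$$\|a\gamma(s)+b\gamma'(s)\|\ge\tfrac1{72}\qquad\text{if }s\ge\tfrac12,\ \ a,b\ge0,\ \ \max\{a,b\}=1.\tag{7}$$

*The tube.* For a small absolute constant $r\le1/500$, let
$$U=\{\gamma(s)+y:\ s\in I,\ y\perp\gamma'(s),\ \|y\|<5r\}.$$
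Each $z\in U$ has only one such representation. Indeed, by (6), two parameters representing $z$ differ by $O(r)$. The function $t\mapsto\langle z-\gamma(t),\gamma'(t)\rangle$ vanishes at both, and between them its derivative is at most $-1/144+O(r)<0$. So they coincide.

By the implicit function theorem, $U$ is open, $s$ and $y$ are smooth functions of $z$, and
$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle y,\gamma''(s)\rangle},\qquad\nabla\|y\|^2=2y .$$
Differentiating once more shows that $s$ and $\|y\|^2$ have gradients and Hessians of norm $O(1)$. Their $l$-th partial derivatives are $O(n^{-1/2}+|z_l|)$.

*The map.* Fix smooth functions $\chi,\alpha,\beta$, with first and second derivatives $O(1)$, as follows:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,N]$, and vanishes outside $[-2,N+1]$.
- $\alpha$ takes values in $[0,1]$, equals $1$ on $[0,2r]$, and vanishes on $[3r,\infty)$.
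- $\beta$ equals $-1$ on $[0,r]$ and $1$ on $[2r,3r]$, lies in $[0,1]$ on $[3r,4r]$, and vanishes afterwards.

Define $\varphi=0$ outside $U$, and on $U$ let
$$\varphi(z)=\chi(s)\big[\alpha(\|y\|)\gamma(s)-\beta(\|y\|)\gamma'(s)\big].$$
This is a smooth function of $(s,\|y\|^2)$, supported in a compact subset of $U$. The chain rule and the bounds above give (4) for $f$.

*The displacement.* We claim that
$$\|z-\varphi(z)\|\ge r\qquad\text{unless }z\in U\text{ and }s(z)>N.\tag{8}$$
The tube contains the open ball of radius $5r$ around $0$, which settles the case $z\notin U$. On $U$,
$$z-\varphi(z)=y+(1-\chi\alpha)\gamma+\chi\beta\gamma',$$
and there are three cases.

1. Suppose $s\le1/2$. The displacement is $y$ plus a multiple of $v_1\perp y$, so we may assume $\|y\|<r$. The multiple is then $(1-\chi)s-\chi\le-1$.
2. Suppose $1/2\le s\le N$ and $\|y\|\le2r$. The displacement is the orthogonal sum $y+\beta\gamma'$. Either $\|y\|\ge r$, or $\beta=-1$ and (6) applies.
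3. Suppose $1/2\le s\le N$ and $\|y\|\ge2r$. Then (7) applies with $a=1-\alpha$ and $b=\beta$, and the norm is at least $1/72-5r\ge r$.

*Hiding the end of the path.* Call $z$ *$j$-lucky* if $\|z\|\le2$ and $\langle z,v_k\rangle\ge1/10$ for some $k>j$. On $\mathcal E$, every $z\in U$ with $s(z)\ge j+2$ is $j$-lucky, for $j\geq 0$. This is because $\gamma(s)$ is a convex combination of at most three $v_k$ with $k>j$, and $\langle z,\gamma(s)\rangle\ge1/6-5r$ by (5).

Let $\varphi_j$ be given by the formula for $\varphi$ on the part of the tube with $s<j+2$, and by $0$ elsewhere. Set $\varphi_j=0$ if $v_1,\dots,v_{j+3}$ violate the condition in $\mathcal E$. Then $\varphi_j$ depends only on $v_1,\dots,v_{j+3}$. On $\mathcal E$, it agrees with $\varphi$ at every point that is not $j$-lucky.

Now draw the $v_k$ without conditioning, and answer the $t$-th query of the algorithm with $\varphi_{3t-3}$. Let $z_1,\dots,z_M$ be the queries and $z_{M+1}$ the output, all at unit scale. Then $z_t$ is independent of the $v_k$ with $k>3t-3$. By Hoeffding's inequality, the probability that $\mathcal E$ fails or that some $z_t$ is $(3t-3)$-lucky is at most
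$$(N+3)^2e^{-n/200}+(M+1)(N+3)e^{-n/800}\le\tfrac12,$$
for $C_0$ large enough. Outside this event, the run agrees with the run on $\varphi$, and its output is not $3M$-lucky. By (8), the output has displacement at least $r$. Conditioning on $\mathcal E$ only increases the probability of this outcome, so we can take $c_0=r$. ∎

The second lemma is where the threshold enters. Games in which players imitate one another are a known way to encode fixed points (see Babichenko, 2016). Here each cost must also be well conditioned in all the variables jointly. We make each player imitate the average of all $m$ blocks, which costs a Hessian perturbation of norm exactly $1/\sqrt m$. Any slack beyond this leaves room for $f$.

**Lemma 4.5.** *Let $1/\sqrt m<q<1$. There are a constant $C_1=C_1(m,q)$ and a map $z:(\mathbb R^n)^m\to\mathbb R^n$ with the following property. For every smooth $f$ satisfying (4), there are smooth $F_1,\dots,F_m$ such that, with $V$ as in (2) and for all $x$:*

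*(i) $\|\nabla^2F_i(x)-I\|\le q$ and $\|\nabla F_i(x)-x\|_\infty\le C_1$;*

*(ii) $V(x)$ can be computed from $m$ evaluations of $f$;*

*(iii) $\|z(x)-f(z(x))\|\le C_1\|V(x)\|$.*

*Proof of Lemma 4.5.* Let $R=2C_0\sqrt m$. Fix a smooth odd function $\pi$ with $\pi(t)=t$ on $[-R,R]$, $0\le\pi'\le1$, $|\pi|\le2R$, and $\pi''$ bounded. We apply $\pi$ to vectors entrywise, and write $\Pi(t)=\int_0^t\pi$.

In $\mathbb R^m$, let $e=(1,\dots,1)/\sqrt m$ and let $e_i$ be the standard basis vectors. The two vectors $a_i^\pm=(e_i\pm e)/\|e_i\pm e\|$ are orthonormal. Define
$$K_i(u)=\frac{1}{\sqrt m}\Big[\Pi(\langle a_i^+,u\rangle)-\Pi(\langle a_i^-,u\rangle)\Big],\qquad u\in\mathbb R^m .$$
Then $\|\nabla^2K_i\|\le1/\sqrt m$ and $\|\nabla K_i(u)\|\le\min\{\|u\|,3R\}/\sqrt m$. Since $\langle a_i^\pm,e_i\rangle a_i^\pm=(e_i\pm e)/2$, we also have
$$\partial_iK_i(u)=\frac1m\sum_ju_j\qquad\text{for }\|u\|\le R.\tag{9}$$

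Let $x_{[l]}=(x_l^1,\dots,x_l^m)$ be the $l$-th *column* of $x$. Reading block indices modulo $m$, define for a small $\delta>0$
$$
F_i(x)=\frac12\|x\|^2-(1-\delta)\sum_{l=1}^nK_i(x_{[l]})-\delta\big\langle\pi(x^i),f(\pi(x^{i+1}))\big\rangle .
$$

*Property (i).* Consider $(a,b)\mapsto\langle a,f(b)\rangle$ on the cube $[-2R,2R]^{2n}$, where $\|a\|\le2R\sqrt n$. By (4), its partial derivatives are bounded by $2RC_0(1+2R)$, and its Hessian has norm at most $C_0(1+2R)$. Composing with $\pi$ multiplies the Hessian on both sides by a diagonal contraction and adds a diagonal matrix with bounded entries.

Hence the last inner product in $F_i$ has partial derivatives and Hessian bounded by some $C_m$ that does not depend on $n$. It follows that $\|\nabla^2F_i-I\|\le1/\sqrt m+\delta C_m$. Choosing
$$\delta=\min\Big\{\frac{q-1/\sqrt m}{C_m},\ \frac1{4C_0}\Big\}$$
proves (i).

*Property (ii).* This follows from the formula
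$$V^i_l(x)=x^i_l-(1-\delta)\,\partial_iK_i(x_{[l]})-\delta\,\pi'(x^i_l)\,f_l(\pi(x^{i+1})).\tag{10}$$

*Property (iii).* Since $|\partial_iK_i(u)|\le\|u\|/\sqrt m$ for each $i$, formula (10) gives
$$\|V(x)_{[l]}\|\ge\|x_{[l]}\|-(1-\delta)\|x_{[l]}\|-\delta C_0\sqrt m=\delta\big(\|x_{[l]}\|-R/2\big).$$
Let $\tilde x$ be $x$ with every column of norm greater than $R$ replaced by $0$. Then $\|x-\tilde x\|\le2\|V(x)\|/\delta$. By (i), $V$ is $2\sqrt m$-Lipschitz, so
$$\epsilon:=\|V(\tilde x)\|\le(1+4\sqrt m/\delta)\|V(x)\|.$$

Define $z=z(x)=\frac1m\sum_i\tilde x^i$, which does not depend on $f$. By (9) and (10),
$$V^i(\tilde x)=\tilde x^i-(1-\delta)z-\delta f(\tilde x^{i+1}).$$
Let $\bar V$ and $\bar f$ be the averages over $i$ of $V^i(\tilde x)$ and $f(\tilde x^i)$. Then
$$\bar V=\delta(z-\bar f),\qquad\tilde x^i-z=V^i(\tilde x)-\bar V+\delta\big(f(\tilde x^{i+1})-\bar f\big).$$
With $D=\max_i\|\tilde x^i-z\|$, the second identity gives $D\le2\epsilon+2\delta C_0D$, and so $D\le4\epsilon$. The first identity now gives
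$$\|z-f(z)\|\le\|z-\bar f\|+C_0D\le(1/\delta+4C_0)\,\epsilon .\qquad∎$$

*Proof of Theorem 4.2.* Since $\kappa>\kappa_m$, we have $q>1/\sqrt m$. Draw $f$ from Lemma 4.4 with $M=mT$, and apply Lemma 4.5. With $\ell=(L+\mu)/2$ and $\lambda=\nu/(3C_1\sqrt T)$, put
$$\tilde F_i(x)=\frac{\lambda^2}{\ell}F_i(\ell x/\lambda),\qquad\tilde V(x)=\lambda V(\ell x/\lambda).$$
The Hessian of $\tilde F_i$ has eigenvalues in $[\ell(1-q),\ell(1+q)]=[\mu,L]$. Moreover, $\|\nabla\tilde F_i(0)\|_\infty\le C_1\lambda$ and $\|\nabla\tilde F_i-\tilde V\|_\infty\le2C_1\lambda$, and the latter difference vanishes on block $i$. So, for every $i$, the function $\tilde F_i$ with the oracle of Lemma 2.1 satisfies (a), (b) and (c).

Run the algorithm on the exact answers $\tilde V$. This takes $M$ evaluations of $f$. Apply Lemma 4.4 to the output $z(\ell\hat x/\lambda)$ and use Lemma 4.5(iii). For some fixed $f$, we get $\|\tilde V(\hat x)\|\ge\lambda c_0\sqrt n/C_1$ with probability at least $1/2$. Hence some fixed block $i$ satisfies
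$$\mathbb P\Big(\|\tilde V^i(\hat x)\|^2\ge\frac{\lambda^2c_0^2n}{mC_1^2}\Big)\ge\frac1{2m}.\tag{11}$$

Take $F=\tilde F_i$, so that $\nabla_iF=\tilde V^i$. With probability at least $1/2$, independently of the algorithm's randomness, the actual run equals the run on $\tilde V$. Therefore
$$\mathbb E\|\nabla_iF(\hat x)\|^2\ge\frac{c_0^2}{36\,m^2C_1^4}\cdot\frac{n\nu^2}{T}.\qquad∎$$

**Gradients of sample functions.** The dissertation writes stochastic gradients as gradients of random functions, and the oracle above is not of that form. The variance version of the lower bound extends to such oracles if block $i$ may have an arbitrarily small positive variance. The loss is a factor of order $d=mn$, which is $O(\ln T)$ for fixed $m$ and the smallest admissible $n$.

To see this, let $b=\tilde V-\nabla\tilde F_i$ and $p=1/(8mdT)$. Take a smooth $1$-periodic $\psi$ with mean zero, such that $|\psi'|\le2/p$ and $\psi'=1$ outside a fraction $p$ of the period. For $u$ uniform on $[0,1]$ and $\xi$ standard Gaussian, return the gradient of
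$$\tilde F_i(x)+\varepsilon\sum_{l=1}^db_l(x)\,\psi(x_l/\varepsilon+u)+\tau\langle\xi,x\rangle .$$
This gradient is unbiased, and its coordinate $l$ has variance $O(b_l^2/p)+\tau^2+O(\varepsilon^2)$. With probability at least $1-dp$, it equals $\tilde V(x)+\tau\xi+O(\varepsilon)$, uniformly in $x$ because $b$ is Lipschitz.

For any $\tau>0$ and small enough $\varepsilon$, the run is thus within total variation $1/(4m)$ of a run on $\tilde V+\tau\xi$. The latter is a run of a randomized algorithm on $\tilde V$, so (11) holds for it, with $f$ and $i$ chosen accordingly. It remains to take $\lambda^2$ of order $\nu^2p$.

## 5 Conclusion

Adapting to the total noise is nearly free, but adapting to the noise of each block is not. In the non-convex setting, the SGDOL guarantee holds with variances in place of gradient bounds, and for blocks its cross-talk terms are then necessary up to a logarithm. Under strong convexity, cross-talk can be removed completely below condition number $(\sqrt m+1)/(\sqrt m-1)$. Above it, a noiseless block can be held to the rate of the noisy ones.

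**Limitations.** First, a logarithmic gap remains in Section 3. Second, Theorem 3.2 needs a high-dimensional block, so we do not show that the leading-order cross term is necessary for a single coordinate. Third, we do not treat $\kappa=\kappa_m$, or dimensions below $C\ln(mT)$ above the threshold. Finally, our lower bounds use rare events and give the algorithm no function values, so they say nothing about, for example, Gaussian noise.
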